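# Sharp Sensitivity Bounds and Continuity Criteria for Emergency Landing Flight Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An emergency landing flight envelope with graded safety is the reach-avoid set of a differential game in which off-nominal flight is charged against a budget. Mballo et al. recently stated that this set is Hausdorff continuous in the parameter of the violation cost. We show that this holds for all of their cost families and budgets only when the envelope does not depend on the cost at all, and we replace the statement by a quantitative theory. The main result bounds the displacement of the envelope for costs that decay at most exponentially in time. It needs no controllability, convexity, or boundary regularity, and equality can occur. For costs that are nondecreasing in time, the bound confines jumps to the nominal region and yields a necessary and sufficient condition for continuity at positive budgets. It also yields a Lipschitz estimate under a no-return condition, for budgets bounded away from zero. For disturbance-free systems with a smooth noncharacteristic nominal boundary inside the admissible region, we prove a dichotomy. Either the nominal region is convex with respect to the dynamics, and a uniform Hölder estimate holds for time-invariant costs with a power-law lower bound, or the envelope jumps for some target, horizon, budget, and time-invariant cost. For a fixed-wing model with exponential cost that satisfies two drag inequalities, we obtain a Lipschitz constant independent of the budget and horizon.

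**Index Terms.** Hamilton-Jacobi reachability, differential games, soft constraints, Hausdorff stability, emergency landing, flight envelope.

## I. Introduction

An aircraft that has lost propulsion can land safely only from certain states. These states form its emergency landing flight envelope, which Hamilton-Jacobi (HJ) reachability computes by solving a game against the disturbance [3], [4]. The soft-constrained formulation of [2] lets the aircraft spend a limited time in a degraded region between the nominal and forbidden regimes. In [1], time is replaced by the integral of a violation cost $\ell_\lambda$, and the parameter $\lambda$ is tuned to meet a safety requirement.

Such tuning is reliable only if a small change of cost produces a small change of envelope. The main theorem of [1, Thm. 2] states that the envelope is monotone and Hausdorff continuous in $\lambda$, without a rate. Monotonicity and continuity from the left are correct. The proof of lower hemicontinuity, however, assumes that every state with nonpositive value is a limit of states with negative value. This can fail, and so can continuity from the right.

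Two questions therefore arise: *(i)* how far can the envelope move when the cost or budget changes, and *(ii)* for which systems does it move continuously? We answer the first with a sharp inequality and use that inequality to address the second.

### A. Relevant Literature

The closest work is [1], [2], whose model we adopt. Integral constraints were treated earlier by state augmentation in [6]. Takei et al. [7] consider a resource that is consumed only outside a safe region, and they use the least budget needed to reach the target. Cost-limited reachable sets are computed in [8]. Hirsch et al. [5] show that a zero sublevel set can differ from the exact winning set of a game; Remark 1 addresses this point.

Several ideas used below are classical. Reachable sets are Lipschitz in time [12], and a positive running cost can serve as a clock. Bounds on the distance to a sublevel set follow from descent estimates [10], and lower semicontinuity of sublevel sets is tied to the absence of nonglobal local minima [9]. We concatenate strategies as in [11], and our boundary assumption is related to the inward pointing condition [13]. In the present problem the cost vanishes on an entire region, and the least sufficient budget may be discontinuous or infinite. We know of no earlier sharp Hausdorff estimate or geometric characterization of continuity in this setting.

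### B. Contributions of this paper

- We show that whenever some degraded state admits a safe landing, some cost family allowed in [1] makes the envelope jump (Theorem 1). A planar example shows a jump for the exponential cost of [1].
- For general two-player dynamics and costs that decay at most exponentially in time, we prove a sharp displacement bound (Theorem 2). It allows simultaneous, nonmonotone changes of cost and budget.
- For costs nondecreasing in time, we characterize continuity at positive budgets by a condition on nominal states alone. We also give cost-independent conditions for continuity and, at budgets bounded away from zero, for a Lipschitz estimate (Theorem 3).
- For disturbance-free systems satisfying Assumption 1, we prove that continuity for all targets, horizons, budgets, and time-invariant costs is equivalent to dynamic convexity of the nominal region. It then improves to a Hölder estimate for costs with a power-law lower bound (Theorem 4).
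- Under two drag inequalities, we prove an explicit Lipschitz estimate for the fixed-wing model and exponential cost of [1], including the disturbance (Theorem 5).

### C. Outline

Sections II and III set up the game and its value function. Section IV contains the sensitivity results. Section V applies them to parameter tuning and Section VI to the aircraft. Section VII concludes, and the appendices contain the proofs.

## II. Problem Formulation

### A. Robust Reachability as a Zero-Sum Game

The state evolves by
$$\dot{\mathrm x}(s)=f(\mathrm x(s),\boldsymbol a(s),\boldsymbol b(s)),\qquad s\in[0,T],\qquad \mathrm x(0)=x\in\mathbb R^n. \tag{1}$$
The inputs are measurable, with values in nonempty compact sets $\mathbb A$ and $\mathbb B$. The map $f$ is continuous and $L_f$-Lipschitz in the state, and $|f|\le\bar f$ for some $\bar f>0$.

The disturbance is $\boldsymbol b=\delta[\boldsymbol a]$, where the strategy $\delta$ is nonanticipative: controls that agree a.e. on $[0,s]$ receive responses that agree a.e. on $[0,s]$. A *play* from $x$ against $\delta$ consists of a control $\boldsymbol a$ and a landing time $\tau\in[0,T]$.

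A *relaxed trajectory* is an absolutely continuous solution of $\dot{\mathrm x}\in\operatorname{co}f(\mathrm x,\mathbb A,\mathbb B)$. We use two standard facts [12, Ch. 2]. On a bounded time interval, the relaxed trajectories starting in a compact set form a compact set in the uniform norm. Each of them is a uniform limit of solutions of (1) with the same initial state.

### B. Hard and Soft Safety Constraints

The nominal region $\mathbb C_2$, the admissible region $\mathbb C_1\supseteq\mathbb C_2$, and the target $\mathbb T$ are compact. We always assume that $\mathbb T_2:=\mathbb T\cap\mathbb C_2$ is nonempty. States in $\mathbb C_1\setminus\mathbb C_2$ are *degraded*.

We write $d_{\mathbb S}$ for the unsigned distance to a set $\mathbb S$, and $d_2:=d_{\mathbb C_2}$. Further, $d_H$ is the Hausdorff distance, $B(x,r)$ is a closed ball, and $u^+:=\max\{u,0\}$.

**Definition 1.** A *cost* is a bounded continuous function $\ell:[0,T]\times\mathbb R^n\to[0,\infty)$. It is a *violation cost* if it vanishes exactly on $[0,T]\times\mathbb C_2$. It has *decay rate* $\kappa\ge0$ if $t\mapsto e^{\kappa t}\ell(t,x)$ is nondecreasing for every $x$.

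Decay rate zero means nondecreasing in time, which includes all time-invariant costs.

The class $\mathcal L$ of [1, Def. 2] consists of the families $\{\ell_\lambda\}_{\lambda\in\Lambda}$, $\Lambda\subseteq[0,\infty)$, of violation costs with the following properties. They are nondecreasing in $\lambda$ on $[0,T]\times\mathbb C_1$, uniformly bounded, uniformly Lipschitz in $x$, and uniformly continuous in $\lambda$ for the supremum norm. The main example in [1] is
$$\ell_\lambda(x)=1-e^{-k(\lambda)d_2(x)}, \tag{2}$$
where $k$ is a positive nondecreasing polynomial. This family belongs to $\mathcal L$ when $\Lambda$ is bounded.

### C. Soft-Constrained Reach-Avoid Set

Given a cost $\ell$ and a budget $Q$, the *defect* of a play is
$$\max\Big\{d_{\mathbb T}(\mathrm x(\tau)),\ d_2(\mathrm x(\tau)),\ \max_{s\le\tau}d_{\mathbb C_1}(\mathrm x(s)),\ \int_0^\tau\ell(s,\mathrm x(s))\,ds-Q\Big\}. \tag{3}$$
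A play is *$\varepsilon$-safe* if its defect is at most $\varepsilon$.

**Definition 2.** The envelope $\mathcal{RA}(Q,\ell)$ is the set of states from which an $\varepsilon$-safe play exists against every strategy, for every $\varepsilon>0$. For a family, $\mathcal{RA}_{Q;\lambda}:=\mathcal{RA}(Q,\ell_\lambda)$.

The envelope is empty when $Q<0$. Budgets are nonnegative in all statements below.

We also use two classical reach-avoid sets. The set $\mathcal W_1:=\mathcal{RA}(0,0)$ imposes the hard constraint $\mathbb C_1$ and charges no cost. The set $\mathcal W_2$ is defined in the same way with $\mathbb C_2$ as the hard constraint.

## III. Soft-Constrained Value Function

Let $V_\ell(x,Q)$ be the supremum over strategies of the infimum over plays of (3). This is the positive part of the value function of [1] at time zero, and
$$\mathcal{RA}(Q,\ell)=\{x\mid V_\ell(x,Q)\le0\}.$$

**Remark 1.** In [1] the envelope is introduced through $0$-safe plays and then identified with this sublevel set. Such identifications can fail [5]. We use the sublevel set because it is the set analyzed and computed in [1]. Example 1, Theorem 2, and Corollary 1 also hold for the other definition: the example has no inputs, and the proofs apply with all tolerances equal to zero.

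**Proposition 1.** Let $\ell,\ell'$ be costs.

(i) The set $\mathcal{RA}(Q,\ell)$ is compact, lies between $\mathbb T_2$ and $\mathcal W_1\subseteq\mathbb C_1$, and is nondecreasing in $Q$. Moreover, $d_H(\mathcal{RA}(q,\ell),\mathcal{RA}(Q,\ell))\to0$ as $q\downarrow Q$.

(ii) If $\ell'\le c_1\ell+c_2$ on $[0,T]\times\mathbb C_1$ with $c_1,c_2\ge0$, then $\mathcal{RA}(Q,\ell)\subseteq\mathcal{RA}(c_1Q+c_2T,\ell')$.

(iii) If $\ell$ is a violation cost, then $\mathcal{RA}(0,\ell)=\mathcal W_2$.

*Proof.* See Appendix A.

When comparing two designs, we write
$$\mathcal E:=\mathcal{RA}(Q,\ell),\quad \mathcal E':=\mathcal{RA}(Q',\ell'),\quad \eta:=|Q-Q'|+T\max_{[0,T]\times\mathbb C_1}|\ell-\ell'|. \tag{4}$$
For violation costs, Proposition 1 gives
$$\mathcal{RA}((Q-\eta)^+,\ell)\subseteq\mathcal E'\subseteq\mathcal{RA}(Q+\eta,\ell). \tag{5}$$
Together with Proposition 1, this recovers the valid part of [1, Thm. 2]: for families in $\mathcal L$, the envelope is nonincreasing and left continuous in $\lambda$.

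The next two propositions are forms of dynamic programming. The first exchanges a small displacement for a saving in budget.

**Proposition 2.** Let $\ell$ have decay rate $\kappa$. Let $x\in\mathcal{RA}(q,\ell)$ and $0<h<T$, with $d_{\mathbb T_2}(x)>\bar fh$. Let $c$ be the minimum of $\ell$ on $[0,h]\times B(x,\bar fh)$. Then $B(x,\bar fh)$ meets $\mathcal{RA}(e^{\kappa h}(q-ch),\ell)$.

**Proposition 3.** Let $x\in\mathcal{RA}(Q,\ell)$ and $\varepsilon>0$. Against every strategy there is an $\varepsilon$-safe play from $x$ that stays within distance $\varepsilon$ of $\mathcal W_1$ on $[0,\tau]$.

*Proofs.* See Appendix A.

## IV. Sensitivity of the Envelope to the Violation Cost Function

### A. Jumps of the Envelope

We first determine when the continuity asserted in [1] holds on the whole class $\mathcal L$.

**Theorem 1.** Fix $f$, $\mathbb C_1$, $\mathbb C_2$, $\mathbb T$, and $T$.

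(i) If $\mathcal W_1\subseteq\mathbb C_2$, then $\mathcal{RA}(Q,\ell)=\mathcal W_2$ for all budgets and violation costs.

(ii) Otherwise, let $x_0\in\mathcal W_1\setminus\mathbb C_2$ and $0<R<d_2(x_0)$. There exist $Q>0$, a family in $\mathcal L$ on an interval $[0,\bar\lambda]$, and $\lambda_0\in[0,\bar\lambda)$ such that
$$d_H(\mathcal{RA}_{Q;\lambda},\mathcal{RA}_{Q;\lambda_0})\ge R\qquad\text{for all }\lambda\in(\lambda_0,\bar\lambda].$$

*Proof.* See Appendix B.

The cost constructed in Theorem 1 depends on time. Jumps also occur for the time-invariant cost (2), with linear dynamics and box constraints.

**Example 1.** Let $\dot x=(-x_2,x_1)$, cut off outside a large disc, and let $T=2\pi$. Take
$$\mathbb C_1=[-4,4]^2,\qquad \mathbb C_2=[1,4]\times[-1,1],\qquad \mathbb T=[2,3]\times[-1,-\tfrac12],$$
and use (2) with $k$ strictly increasing.

The orbits that meet $\mathbb T$ are the circles of radius $\rho\in I:=[\sqrt{17}/2,\sqrt{10}]$. Each lies in $\mathbb C_1$ and crosses $\mathbb C_2$ upward in a single arc. To land, a nominal state with $x_2>-1/2$ must therefore lie on such a circle and pay the cost of a full turn,
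$$\Phi_\lambda(\rho)=\int_0^{2\pi}\ell_\lambda(\rho\cos s,\rho\sin s)\,ds.$$

Fix $\lambda_0$, and let $Q=\min_I\Phi_{\lambda_0}$ be attained at $\rho_0$. Then $x^\star=(\rho_0,0)$ belongs to $\mathcal{RA}_{Q;\lambda_0}$. For $\lambda>\lambda_0$ we have $\Phi_\lambda>Q$ on $I$, so $\mathcal{RA}_{Q;\lambda}$ misses the open disc of radius $1/2$ about $x^\star$. The envelope jumps by at least $1/2$.

### B. A Sharp Displacement Bound

In Example 1, moving a nominal state along its orbit saves no budget. Our main result quantifies the saving wherever there is one.

**Theorem 2.** Let $\ell$ be a cost with decay rate $\kappa$, let $Q,\eta\ge0$, and let $\mathcal S$ be any set containing $\mathcal{RA}((Q-\eta)^+,\ell)$. For $x\in\mathcal{RA}(Q,\ell)$, define
$$m_x(r):=\inf\{\ell(0,y)\mid y\in\mathcal{RA}(Q,\ell)\cap B(x,r)\}.$$
Then
$$\int_0^{d_{\mathcal S}(x)}\big(m_x(r)-\kappa Q\big)^+\,dr\ \le\ \bar f\,\eta. \tag{6}$$

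*Proof.* See Appendix C.

By (5), we may take $\mathcal S=\mathcal E'$ when both costs are violation costs. The right side of (6) depends on the dynamics only through the speed bound, with no factor $e^{L_fT}$.

**Corollary 1.** Let $\ell,\ell'$ be violation costs, with the notation (4).

(i) Suppose that $\ell$ has decay rate $\kappa$ and is $L$-Lipschitz in the state. If $x\in\mathcal E$, $\mu:=\ell(0,x)-\kappa Q>0$, and $2L\bar f\eta<\mu^2$, then
$$d_{\mathcal E'}(x)\le 2\bar f\eta/\mu.$$

(ii) Suppose that both costs are nondecreasing in time and at least $c\,d_2^{\,\nu}$ on $\mathbb C_1$, with $c,\nu>0$. Then
$$d_H(\mathcal E\cup\mathbb C_2,\ \mathcal E'\cup\mathbb C_2)\le\Big(\frac{(\nu+1)\bar f\eta}{c}\Big)^{1/(\nu+1)}. \tag{7}$$

*Proof.* See Appendix C.

For the cost (2), part (i) gives a linear rate at every degraded state of the envelope, for every system (1). Part (ii) applies with exponent $1/2$.

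**Remark 2 (Sharpness).** Take $\dot x=-\bar f$, $\mathbb T=\mathbb C_2=[-1,0]$, $\mathbb C_1=[-1,2]$, $T=2/\bar f$, and a violation cost $e^{-\kappa t}w(x)$. The budget $U(x)$ needed from $x\in[0,2]$ solves
$$\bar fU'=w-\kappa U,\qquad U(0)=0.$$

First let $\kappa=0$, with $w$ nondecreasing on $[0,2]$. For $0\le u<x\le2$, put $Q=U(x)$, $\eta=U(x)-U(u)$, and $\mathcal S=[-1,u]$. Then $m_x(r)=w(x-r)$ on $[0,x-u]$, and (6) is an equality. With $w=c\,d_2^{\,\nu}$ on $\mathbb C_1$ and $u=0$, (7) is an equality as well.

Next let $\kappa>0$. Choose $w$ so that $U=Q\sin^2(\pi x/2)$ on $[0,1]$ and $U=Q$ on $[1,2]$. Then $w=\kappa Q$ on $[1,2]$, and this entire interval leaves the envelope under any decrease of the budget. The threshold $\kappa Q$ therefore cannot be lowered.

### C. Continuity of the Whole Envelope

For costs that are nondecreasing in time, Theorem 2 leaves only the nominal states to be examined.

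**Theorem 3.** Consider violation costs that are nondecreasing in time, with the notation (4).

(i) Fix $\ell$ and $Q>0$. Then $d_H(\mathcal E,\mathcal E')\to0$ as $\eta\to0$ if and only if
$$\mathcal E\cap\mathbb C_2\subseteq\overline{\bigcup_{q<Q}\mathcal{RA}(q,\ell)}. \tag{8}$$
If (8) fails, there is $R>0$ such that $d_H(\mathcal E,\mathcal{RA}(Q,\ell'))\ge R$ whenever $\ell'>\ell$ on $[0,T]\times(\mathbb C_1\setminus\mathbb C_2)$.

(ii) Suppose that $\mathcal W_1\cap\mathbb C_2=\mathcal W_2$. Then
$$m(r):=\inf\{\min(\ell(0,y),\ell'(0,y))\mid y\in\mathcal W_1,\ d_{\mathcal W_2}(y)\ge r\}$$
is positive for $r>0$, and
$$\int_0^{d_H(\mathcal E,\mathcal E')}m(r)\,dr\le\bar f\eta. \tag{9}$$
In particular, the envelope is continuous at every $(Q,\ell)$.

(iii) Suppose the following *no-return condition* holds: every relaxed trajectory in $\mathcal W_1$ of duration at most $T$ with both endpoints in $\mathbb C_2$ stays in $\mathbb C_2$. Let $Q_0>0$, and let $\{\ell_\lambda\}\in\mathcal L$ be a family whose index set has a least element. Then there is a constant $C$ such that
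$$d_H(\mathcal E,\mathcal E')\le C\eta$$
for all members $\ell,\ell'$ of the family and all $Q,Q'\ge Q_0$.

*Proof.* See Appendix D.

Part (i) decides continuity from the right along any family in $\mathcal L$ of such costs that increases strictly on the degraded region. The hypothesis of (ii) says that no nominal state needs the degraded region in order to land. It involves only two classical reach-avoid sets and can be examined before a cost is chosen.

### D. A Geometric Characterization

Without disturbances, and under a boundary condition, the systems with continuous envelopes can be identified exactly.

**Assumption 1.** The set $\mathbb B$ is a singleton, and we write $f(x,a)$. The nominal region is $\mathbb C_2=\{g\le0\}\subset\operatorname{int}\mathbb C_1$ with $g\in C^1(\mathbb R^n)$. Neither of the functions
$$H^+(x):=\max_{a\in\mathbb A}\nabla g(x)\cdot f(x,a),\qquad H^-(x):=\min_{a\in\mathbb A}\nabla g(x)\cdot f(x,a)$$
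has a zero on $\{g=0\}$.

**Definition 3.** The nominal region is *dynamically convex* if, whenever a relaxed trajectory in $\mathbb C_1$ leads from one nominal state to another in time $\theta$, some relaxed trajectory in $\mathbb C_2$ does so in time at most $\theta$.

For $\dot x=a$ with $|a|\le1$ and $\mathbb C_1$ convex, this is ordinary convexity of $\mathbb C_2$.

**Theorem 4.** Under Assumption 1, the following are equivalent.

(a) For every target, horizon, budget, and time-invariant family in $\mathcal L$, the map $\lambda\mapsto\mathcal{RA}_{Q;\lambda}$ is Hausdorff continuous.

(b) The nominal region is dynamically convex.

(c) There is a constant $C_1$ such that, for every target and horizon, all budgets, and all costs as in Corollary 1(ii),
$$d_H(\mathcal E,\mathcal E')\le\Big(\frac{(\nu+1)C_1^{\nu}\bar f\eta}{c}\Big)^{1/(\nu+1)}.$$

*Proof.* See Appendix E.

For these systems, a single shortcut through the degraded region allows a jump. If there is no shortcut, continuity holds with a rate that is uniform over landing sites.

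## V. Synthesis via Parametric Tuning

The synthesis problem of [1] is to maximize $P(\mathcal{RA}_{Q;\lambda})$ subject to $S(\mathcal{RA}_{Q;\lambda})\le\bar S$, where $P$ and $S$ are nondecreasing under inclusion. The algorithm in [1] seeks the least parameter at which the constraint is an equality.

Such a parameter need not exist. In Example 1, the functional $S(\mathcal E)=-d_{\mathcal E}(x^\star)$ is monotone and Hausdorff continuous. For $\bar S=-1/4$, the feasible parameters are those with $\lambda>\lambda_0$, and equality never holds. A Lipschitz estimate gives a guarantee that needs no root.

**Proposition 4.** For a family in $\mathcal L$, suppose that $\lambda\mapsto\mathcal{RA}_{Q;\lambda}$ is $C$-Lipschitz on $[\lambda_-,\lambda_+]$, with $\lambda_-$ infeasible and $\lambda_+$ feasible. Let $P$ be $L_P$-Lipschitz for $d_H$. Bisect $N$ times, keeping an infeasible left endpoint and a feasible right endpoint. Then the performance at the right endpoint is within $L_PC(\lambda_+-\lambda_-)2^{-N}$ of the supremum over feasible parameters.

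*Proof.* By monotonicity, every feasible parameter exceeds the left endpoint, so its performance is at most that of the left endpoint. The performances of the two endpoints differ by at most the stated amount. ∎

No continuity of $S$ is required. This matters for the safety metric of [1, Sec. VI], which is a volume and is not Hausdorff continuous. The performance metric used there, maximum altitude, has $L_P=1$.

## VI. Application: Safe Landing of a Fixed-Wing Aircraft

### A. Problem Setup

The model of [1], [2], [14] has state $(V_a,\gamma,h)$, consisting of airspeed, flight path angle, and altitude. The control is the angle of attack $\alpha$. We need only the airspeed equation
$$M\dot V_a=-D(\alpha,V_a)-Mg_0\sin\gamma+F_{\rm dist},\qquad |F_{\rm dist}|\le\bar F.$$
The dynamics are modified outside a neighborhood of $\mathbb C_1$ so as to satisfy Section II.

Both constraint sets require $-3^\circ\le\gamma\le0$ and $0\le h\le36$. The airspeed range is $[61,84]$ in $\mathbb C_1$ and $[66,79]$ in $\mathbb C_2$. We assume that there is $\beta>0$ such that, for every admissible $\alpha$,
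$$D(\alpha,66)>Mg_0\sin3^\circ-\bar F, \tag{10}$$
$$D(\alpha,V_a)\ge Mg_0\sin3^\circ+\bar F+M\beta\qquad(79\le V_a\le84). \tag{11}$$

The data of [2] are $M=60000$ kg, $g_0=9.8$ m/s², and $\bar F=10^4$ N, with air density and wing area giving $D=68.6\,C_D(\alpha)V_a^2$. For these data, both inequalities hold with $\beta=0.03$ m/s² in any configuration for which $C_D\ge0.1$.

### B. Sensitivity of the Flight Envelope

**Theorem 5.** Assume (10) and (11), and use the cost (2). For every target, horizon, and budget, and for all $\lambda,\lambda'$,
$$d_H(\mathcal{RA}_{Q;\lambda},\mathcal{RA}_{Q;\lambda'})\le\frac{e}{e-1}\,\frac{\bar f}{\beta}\,\Big|\frac1{k(\lambda)}-\frac1{k(\lambda')}\Big|. \tag{12}$$

*Proof.* See Appendix F.

Under these drag conditions, the envelope is therefore Lipschitz in $\lambda$ on bounded intervals, as Proposition 4 requires. If $k$ is unbounded, letting $\lambda'\to\infty$ in (12) also bounds the Hausdorff distance to the limiting envelope $\bigcap_{\lambda'}\mathcal{RA}_{Q;\lambda'}$ by a constant times $1/k(\lambda)$.

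## VII. Conclusion

A graded flight envelope need not depend continuously on its violation cost. For costs that decay at most exponentially in time, its displacement obeys the sharp bound (6). For costs nondecreasing in time, jumps arise only at nominal states, and (8) decides whether one occurs at a positive budget. Under Assumption 1, dynamic convexity separates the systems that admit jumps with time-invariant costs from those with uniform Hölder estimates.

Two questions remain open here. One is a counterpart of Theorem 4 with disturbances. The other is continuity of the envelope's volume, which does not follow from Hausdorff continuity.

## Appendix A: Proofs of Propositions 1–3

*Proposition 1.* (i) Trajectories from $x$ and $y$ with the same inputs stay within $e^{L_fT}|x-y|$ of each other. Since $\ell$ is uniformly continuous on compact sets, $V_\ell$ is continuous in $(x,Q)$. The inclusions and monotonicity follow from (3). Hence the envelopes are compact, and $\mathcal{RA}(Q,\ell)=\bigcap_{q>Q}\mathcal{RA}(q,\ell)$. Nested nonempty compact sets converge to their intersection in $d_H$.

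(ii) On the $\varepsilon$-neighborhood of $\mathbb C_1$ we have $\ell'\le c_1\ell+c_2+o(1)$, uniformly as $\varepsilon\to0$. An $\varepsilon$-safe play for $(Q,\ell)$ thus has $\ell'$-cost at most $c_1Q+c_2T+o(1)$.

(iii) A play within distance $\varepsilon$ of $\mathbb C_2$ has cost $o(1)$, so $\mathcal W_2\subseteq\mathcal{RA}(0,\ell)$. Conversely, let $\varepsilon\le r\le1$, and suppose that an $\varepsilon$-safe play for budget zero reaches $\{d_2\ge2r\}$. It then spends time at least $r/\bar f$ in the compact set $\{d_2\ge r,\ d_{\mathbb C_1}\le1\}$, where $\ell$ has a positive minimum. For fixed $r$ and small $\varepsilon$ this is impossible. Since $r$ is arbitrary, $\mathcal{RA}(0,\ell)\subseteq\mathcal W_2$. ∎

The other two proofs use the following construction. Follow a strategy $\delta$ until a time $\sigma$, which is either constant or the first hitting time of a closed set. If $\sigma\le T$ and $y=\mathrm x(\sigma)$, continue with a prescribed strategy $\delta_y$ whose clock starts at zero. Its argument is $\boldsymbol a(\sigma+\cdot)$, extended to $[0,T]$ by a fixed input.

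The resulting strategy is nonanticipative. Indeed, if two controls agree a.e. on $[0,s]$, then either neither has caused a switch by time $s$, or both cause it at the same time and state. If a play has $\tau\ge\sigma$, its tail is a play from $y$ against $\delta_y$.

*Proposition 2.* Put $q'=e^{\kappa h}(q-ch)$, and suppose that $B:=B(x,\bar fh)$ misses $\mathcal{RA}(q',\ell)$. By continuity, $V_\ell(\cdot,q')>\varepsilon'$ on $B$ for some $\varepsilon'>0$. For each $y\in B$, choose $\delta_y$ against which no play from $y$ is $\varepsilon'$-safe for budget $q'$. Switch from an arbitrary strategy to $\delta_{\mathrm x(h)}$ at time $h$.

Choose $\varepsilon\le e^{-\kappa h}\varepsilon'$ so small that $\max\{d_{\mathbb T},d_2\}>\varepsilon$ on $B$. There is an $\varepsilon$-safe play from $x$ for budget $q$ against the switched strategy, and it must have $\tau>h$. Its tail costs
$$\int_0^{\tau-h}\ell(s,\mathrm x(s+h))\,ds\le e^{\kappa h}\int_h^\tau\ell(s,\mathrm x(s))\,ds\le e^{\kappa h}(q+\varepsilon-ch)\le q'+\varepsilon'.$$
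The tail is therefore $\varepsilon'$-safe, a contradiction. ∎

*Proposition 3.* The set $\Sigma=\{d_{\mathcal W_1}=\varepsilon\}$ is compact and misses $\mathcal W_1$. As above, there are $\varepsilon'\in(0,\varepsilon]$ and strategies $\delta_y$, $y\in\Sigma$, against which no play from $y$ is $\varepsilon'$-safe for zero cost and budget.

Given $\delta$, switch to these strategies on first hitting $\Sigma$. Take a play from $x$ that is $\varepsilon'$-safe for $(Q,\ell)$ against the switched strategy. It must end before hitting $\Sigma$, since otherwise its tail would contradict the choice of $\delta_y$. It is thus also a play against $\delta$. Since it starts in $\mathcal W_1$, it stays in $\{d_{\mathcal W_1}<\varepsilon\}$. ∎

## Appendix B: Proof of Theorem 1

(i) Proposition 3 with zero cost gives $\mathcal W_1=\mathcal W_2$. By Proposition 1, every envelope lies between these two sets.

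(ii) Choose $r>0$ with $R':=R+r<d_2(x_0)$, and put
$$c=\min\{1,\ r/4,\ (d_2(x_0)-R')/2\},\qquad h=\min\{T,c/\bar f\}.$$
Let $\mathbb G=\mathbb C_2\cup B(x_0,r/2)$, and choose $j$ with $jch^2/2>T+1$. Define
$$\ell_\lambda(t,x)=(1+\lambda)\big[\min\{1,d_2(x)\}+j(h-t)^+\min\{1,d_{\mathbb G}(x)\}\big]$$
for $0\le\lambda\le\bar\lambda:=(T+1)/(ch)$. This family is in $\mathcal L$. Take $Q=T$.

Every trajectory from $x_0$ stays in $\mathbb G$ on $[0,h]$, so its $\ell_0$-cost is at most $T$. Hence $x_0\in\mathcal{RA}_{Q;0}$.

Every trajectory from $B(x_0,R')$ has $d_2\ge c$ on $[0,h]$. For $\varepsilon<c$, an $\varepsilon$-safe play from this ball must therefore last longer than $h$, and it costs at least $(1+\lambda)ch$. Thus $\mathcal{RA}_{Q;\bar\lambda}$ misses the ball. If the initial state lies in the shell $r\le|x-x_0|\le R'$, then also $d_{\mathbb G}\ge c$ on $[0,h]$, and the cost is at least $jch^2/2>Q+1$. Every envelope of the family thus misses the shell.

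By monotonicity and left continuity, there is a largest $\lambda_0$ whose envelope meets $B(x_0,r)$, and $\lambda_0<\bar\lambda$. For $\lambda>\lambda_0$ the envelope misses all of $B(x_0,R')$. The Hausdorff distance is then at least $R'-r=R$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Theorem 2.* The function $m_x$ is nonincreasing. It therefore suffices to prove
$$\int_0^R(m_x(r)-\kappa Q)\,dr\le\bar f\eta \tag{13}$$
for each $R\in(0,d_{\mathcal S}(x))$ with $m_x(R)>\kappa Q$.

Let $h=R/(N\bar f)$ for an integer $N$. By uniform continuity, there are numbers $\omega_N\to0$ such that $\ell(s,z)\ge\ell(0,y)-\omega_N$ whenever $y\in\mathbb C_1$, $s\le h$, and $|z-y|\le\bar fh$. Put
$$e_N=\omega_N+Q\Big(\frac{e^{\kappa h}-1}{h}-\kappa\Big),$$
so that $e_N\to0$. Take $N$ so large that $h<T$ and $e_N<m_x(R)-\kappa Q$.

Starting from $x_0=x$ and $q_0=Q$, we construct states and budgets with
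$$x_i\in\mathcal{RA}(q_i,\ell),\qquad q_i\le Q,\qquad |x_i-x|\le i\bar fh\qquad(0\le i\le N).$$
Suppose they have been constructed for some $i<N$. Since $\mathbb T_2\subseteq\mathcal S$, we have $d_{\mathbb T_2}(x_i)>R-i\bar fh\ge\bar fh$. Proposition 2 gives $x_{i+1}\in B(x_i,\bar fh)\cap\mathcal{RA}(q_{i+1},\ell)$ with $q_{i+1}=e^{\kappa h}(q_i-c_ih)$.

Here $c_i\ge0$. Also $c_i\ge m_x(i\bar fh)-\omega_N$, because $x_i\in\mathcal{RA}(Q,\ell)$. Hence
$$q_{i+1}\le q_i+(e^{\kappa h}-1)Q-c_ih\le q_i-h\big(m_x(i\bar fh)-\kappa Q-e_N\big)\le q_i. \tag{14}$$
This completes the induction.

Since $|x_N-x|\le R<d_{\mathcal S}(x)$, the state $x_N$ is not in $\mathcal S$. Therefore $q_N>Q-\eta$. Summing (14) and using the monotonicity of $m_x$ gives
$$\bar f\eta\ge\sum_{i=0}^{N-1}\bar fh\big(m_x(i\bar fh)-\kappa Q\big)-Re_N\ge\int_0^R(m_x(r)-\kappa Q)\,dr-Re_N.$$
Letting $N\to\infty$ proves (13). ∎

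*Corollary 1.* (i) Let $R=d_{\mathcal E'}(x)$. By (5) and (6), $\int_0^R(\mu-Lr)^+dr\le\bar f\eta$. The condition $2L\bar f\eta<\mu^2$ forces $LR<\mu$, and the integral is then at least $\mu R/2$.

(ii) For $x\in\mathcal E$, take $\mathcal S=\mathcal E'\cup\mathbb C_2$ and $R=d_{\mathcal S}(x)$. For $r\le R$ we have $m_x(r)\ge c(R-r)^\nu$. Thus (6) gives $cR^{\nu+1}/(\nu+1)\le\bar f\eta$. Exchanging the two designs completes the proof. ∎

## Appendix D: Proof of Theorem 3

(i) Let $\mathcal Z\subseteq\mathcal E$ be the closed set on the right of (8). Theorem 2 applies to $\mathcal S=\mathcal Z$ with every $\eta>0$. If $x\in\mathcal E\setminus\mathbb C_2$, then $m_x(r)>0$ for small $r$, so $d_{\mathcal Z}(x)=0$. Thus (8) is equivalent to $\mathcal E=\mathcal Z$.

Suppose $\mathcal E=\mathcal Z$. As $q\uparrow Q$, the functions $d_{\mathcal{RA}(q,\ell)}$ decrease to zero on the compact set $\mathcal E$, uniformly by Dini's theorem. Together with Proposition 1(i), this shows that both outer sets in (5) converge to $\mathcal E$. Hence so does $\mathcal E'$.

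Suppose instead that $x\in\mathcal E\setminus\mathcal Z$, and let $\ell'>\ell$ on the degraded region. The subset of $[0,T]\times\mathbb C_1$ where $\ell\ge Q/(2T)$ is compact, so $\ell\le\vartheta\ell'$ there for some $\vartheta\in(0,1)$. It follows that
$$\ell\le\vartheta\ell'+(1-\vartheta)\frac{Q}{2T}\qquad\text{on }[0,T]\times\mathbb C_1.$$
Proposition 1(ii) gives $\mathcal{RA}(Q,\ell')\subseteq\mathcal{RA}((1+\vartheta)Q/2,\ell)\subseteq\mathcal Z$. We may therefore take $R=d_{\mathcal Z}(x)$. The costs $\ell'=(1+\lambda)\ell$ with $\lambda\downarrow0$ show that continuity fails.

(ii) For $r>0$, the set defining $m(r)$ is compact and misses $\mathbb C_2$, so $m(r)>0$. Let $x\in\mathcal E$ and $R=d_{\mathcal E'}(x)$. Since $\mathcal W_2\subseteq\mathcal E'$ and $\mathcal E\subseteq\mathcal W_1$, we have $m_x(r)\ge m(R-r)$ for $r<R$. Theorem 2 and symmetry give (9). For fixed $\ell$ and $r>0$, the number $m(r)$ stays bounded away from zero as $\eta\to0$. Then (9) forces $d_H(\mathcal E,\mathcal E')<r$ for small $\eta$.

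(iii) Let $L>0$ be a common Lipschitz constant of the family, so that $\ell_\lambda\le Ld_2$. There is $\rho>0$ with the following property. If a trajectory of duration at most $T$ stays within $\rho$ of $\mathcal W_1$ and has both endpoints within $\rho$ of $\mathbb C_2$, then $d_2\le Q_0/(LT)$ along it. Otherwise, a sequence of counterexamples with $\rho\to0$ would have a limit point violating the no-return condition.

Such trajectories cost at most $Q_0$ for every $\lambda$. Proposition 3, applied with zero cost, therefore gives $\mathcal W_1\cap\{d_2\le\rho\}\subseteq\mathcal E'$. Consequently, on $\mathcal E\setminus\mathcal E'$ we have
$$\ell(0,\cdot)\ge m_0:=\inf\{\ell_{\min\Lambda}(0,y)\mid y\in\mathbb C_1,\ d_2(y)\ge\rho\}>0.$$
For $x\in\mathcal E$ and $r<d_{\mathcal E'}(x)$, it follows that $m_x(r)\ge m_0$. Theorem 2 and symmetry give the estimate with $C=\bar f/m_0$. ∎

## Appendix E: Proof of Theorem 4

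All trajectories in this appendix are relaxed. Since there is no disturbance, the facts in Section II-A show that $x\in\mathcal{RA}(Q,\ell)$ exactly when some trajectory in $\mathbb C_1$ leads from $x$ to $\mathbb T_2$ within time $T$ at cost at most $Q$.

**Arcs near the boundary.** Choose $c_0>0$ with $|H^\pm|\ge2c_0$ on $\partial\mathbb C_2=\{g=0\}$. Choose $\rho_1>0$ such that, for every $p\in\partial\mathbb C_2$, the ball $B(p,\rho_1)$ lies in $\mathbb C_1$ and each function $\nabla g\cdot f(\cdot,a)$ differs on it by at most $c_0$ from its value at $p$. Choose $C>0$ with $g\le c_0Cd_2$ on $\mathbb C_1$. Finally, choose $\rho>0$ with
$$(1+\bar fC)\rho\le\rho_1,\qquad e^{L_fC\rho}\le2.$$
A trajectory through $B(p,\rho)$ stays in $B(p,\rho_1)$ for time $C\rho$ in either direction. For $y\in B(p,\rho)$, this gives three facts.

1. If $H^+(p)>0$, fix a maximizing input at $p$, and let $\psi_t$ be its backward flow. For $0\le t\le C\rho$, the function $g(\psi_t(y))$ decreases at rate at least $c_0$. Thus $\psi_t(y)$ first meets $\mathbb C_2$ at a time $t\le Cd_2(y)$. We call the corresponding forward trajectory from $\mathbb C_2$ to $y$ the *lead-in arc* of $y$.
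2. If $H^-(p)<0$, a minimizing input similarly gives a *lead-out arc* from $y$ to $\mathbb C_2$, of duration at most $Cd_2(y)$.
3. If $H^+(p)<0$, then $g$ decreases at rate at least $c_0$ along every trajectory in $B(p,\rho_1)$. If $H^-(p)>0$, it increases at rate at least $c_0$.

**(b) implies (a) and (c).** Dynamic convexity gives $\mathcal W_1\cap\mathbb C_2=\mathcal W_2$, so (a) follows from Theorem 3(ii). For (c), we show that
$$d_{\mathcal W_2}(x)\le C_1d_2(x)\quad(x\in\mathcal W_1),\qquad C_1:=\max\{2\bar fC,\ \operatorname{diam}(\mathbb C_1)/\rho\}. \tag{15}$$
This is clear if $d_2(x)=0$ or $d_2(x)\ge\rho$. Otherwise, let $p$ be a nearest nominal state.

If $H^+(p)<0$, a landing trajectory from $x$ enters $\mathbb C_2$ within time $Cd_2(x)$. The entry point lies in $\mathcal W_1\cap\mathbb C_2=\mathcal W_2$, which gives (15).

If $H^+(p)>0$, precede a landing trajectory from $x$ by the lead-in arc of $x$, of duration $t\le Cd_2(x)$. By (b), the start of this arc can reach $\mathbb T_2$ inside $\mathbb C_2$ within time $T+t$. That trajectory is in $\mathcal W_2$ after time at most $t$, so $d_{\mathcal W_2}(x)\le2\bar ft$.

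This proves (15). Hence $m(r)\ge c(r/C_1)^\nu$, and (9) gives (c).

**Failure of (b) implies failure of (a) and (c).** We construct a cost for which the least sufficient budget has a positive local minimum in the interior of $\mathbb C_2$.

*Step 1: A single shortcut.* Let $\theta_2(p,p')\in[0,\infty]$ be the least transfer time from $p$ to $p'$ inside $\mathbb C_2$. By compactness, it is lower semicontinuous and is attained when finite. An *excursion* is a trajectory in $\mathbb C_1$ of positive duration that lies in $\mathbb C_2$ exactly at its two end times.

We claim that some excursion $\Gamma$, from $p$ to $p'$, has duration $\theta<\theta_2(p,p')$. Take two states that violate Definition 3 and a fastest trajectory between them in $\mathbb C_1$. If the claim were false, each of its at most countably many excursions could be replaced by a nominal trajectory of no greater duration. By optimality, the durations would be equal. Since they are summable, the successive replacements would converge uniformly to a nominal trajectory of the same total duration. This contradicts the choice of the two states.

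Fact 3 gives $H^+(p)>0$ and $H^-(p')<0$. For small $s>0$, replace the part of $\Gamma$ before time $s$ by the lead-in arc of $\Gamma(s)$. Replace the part after $\theta-s$ by the lead-out arc of $\Gamma(\theta-s)$. As $s\to0$, the new endpoints and duration converge to the old ones. By lower semicontinuity, the strict inequality persists for small $s$.

Fix such an $s$, with the new endpoints in the interiors of the original balls of radius $\rho$. Rename the new objects $\Gamma,p,p',\theta$, and keep the same two inputs for lead-in and lead-out arcs. Note that $p\ne p'$.

*Step 2: The target and the cost.* Fix $T\in(\theta,\theta_2(p,p'))$. Choose $r>0$ so small that $B(p,2r)$ and $B(p',2r)$ have the following properties:

- they are disjoint and lie in the original balls of radius $\rho$;
- they meet $\Gamma$ only in its lead-in and lead-out arc, respectively;
- no nominal trajectory leads from the first to the second within time $T$.

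Put
$$\mathbb S=B(p,2r)\cap\mathbb C_2,\qquad \mathbb T=B(p',2r),\qquad \mathbb G=\mathbb C_2\cup\Gamma([0,\theta]).$$
Choose $0<\zeta<\min\{1,r/2\}$ so small that:

- (Z1) every trajectory from $\mathbb S$ to $\mathbb T_2$ of duration at most $T$ visits $\{d_2>\zeta\}$;
- (Z2) every point of $\Gamma$ with $d_2\le2\zeta$ lies within $r/4$ of $p$ or $p'$;
- (Z3) $t_\zeta:=C\zeta+\sqrt{8C\zeta\theta}<\min\{(T-\theta)/2,\ r/(2\bar f)\}$.

Conditions (Z1) and (Z2) hold for small $\zeta$ by compactness. Fix $j>8\bar f\theta/\zeta$, and define the Lipschitz violation cost
$$\ell=\min\{\zeta,d_2\}+j\min\{1,d_{\mathbb G}\}.$$

Let $y\in B(p,r)$ with $d_2(y)\le\zeta$. We estimate the cost of its lead-in arc. A point $z$ nearest to $y$ in $\mathbb C_2$, or in $\mathbb G$, lies in $B(p,2r)$. For $t\le C\rho$, the point $\psi_t(z)$ stays in the same set. Indeed, $g$ decreases along $\psi_t$, and the lead-in arc of $\Gamma$ flows back along itself into $\mathbb C_2$.

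Since $|\psi_t(y)-\psi_t(z)|\le2|y-z|$, we obtain $\ell(\psi_t(y))\le2\ell(y)$. The lead-in arc of $y$ therefore costs at most
$$2Cd_2(y)\ell(y)\le2C\ell(y)^2. \tag{16}$$
It lasts at most $C\zeta$, and it starts in $\mathbb S$ by (Z3). The same estimates hold for lead-out arcs near $p'$, which end in $\mathbb T_2$.

*Step 3: An optimal trajectory spends little time near the endpoints.* Let $Q$ be the least cost of a trajectory in $\mathbb C_1$ from $\mathbb S$ to $\mathbb T_2$ of duration at most $T$. The minimum is attained. By (Z1) and comparison with $\Gamma$,
$$0<Q\le\zeta\theta.$$
Among the minimizers, choose one, $\mathrm x$, of least duration $\tau$. Put $J(s)=\int_0^s\ell(\mathrm x(u))\,du$.

Consider a time $s>C\zeta$ with $\mathrm x(s)\in B(p,r)$ and $d_2(\mathrm x(s))\le\zeta$. Replacing $\mathrm x|_{[0,s]}$ by the lead-in arc of $\mathrm x(s)$ does not increase the duration. Optimality and (16) therefore give
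$$J(s)\le2C\,J'(s)^2.$$
Moreover $J(s)>0$. Otherwise $\mathrm x(s)\in\mathbb S$, and deleting $[0,s]$ would give a shorter minimizer.

Thus $(\sqrt J)'\ge(8C)^{-1/2}$ at all such times. Since $\sqrt J$ is nondecreasing and bounded by $\sqrt{\zeta\theta}$, these times have measure at most $\sqrt{8C\zeta\theta}$. Hence $\mathrm x$ spends time at most $t_\zeta$ in $B(p,r)\cap\{d_2\le\zeta\}$. Reversing time gives the same bound at $p'$.

*Step 4: The horizon is not binding.* We have $d_{\mathbb G}<\zeta/2$ along $\mathrm x$. Otherwise, since $\mathrm x(0)\in\mathbb G$, the cost would be at least $j\zeta^2/(8\bar f)>\zeta\theta$.

We claim that
$$d_2(\mathrm x(s))\le\zeta\quad\Longrightarrow\quad\mathrm x(s)\in B(p,r)\cup B(p',r). \tag{17}$$
Suppose that $s$ violates (17). By (Z1), there is a time $s'$ with $d_2(\mathrm x(s'))=\zeta$ such that $d_2\le\zeta$ between $s$ and $s'$. The state $\mathrm x(s')$ is within $\zeta/2$ of a point of $\mathbb G$. That point must lie on $\Gamma$ and have $d_2\le2\zeta$. By (Z2), $\mathrm x(s')$ is within $r/2$ of $p$ or $p'$. Between $s'$ and $s$, the trajectory then spends time at least $r/(2\bar f)>t_\zeta$ in the corresponding ball of radius $r$, with $d_2\le\zeta$. This contradicts Step 3.

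The time spent in $\{d_2>\zeta\}$ is at most $Q/\zeta\le\theta$. By (17), Step 3, and (Z3),
$$\mathrm x(0)\in B(p,r),\qquad \tau\le\theta+2t_\zeta<T.$$

*Step 5: The jump.* For small $t\in(0,T-\tau)$, the state $x^\star=\psi_t(\mathrm x(0))$ is interior to $\mathbb S$. It reaches $\mathrm x(0)$ in time $t$ at no cost, so $x^\star\in\mathcal{RA}(Q,\ell)$. By the definition of $Q$, the set $\mathcal{RA}(Q,(1+\lambda)\ell)$ misses $\mathbb S$ for every $\lambda>0$.

The family $\{(1+\lambda)\ell\}_{\lambda\in[0,1]}$ is time invariant and belongs to $\mathcal L$. On $\mathbb C_1$ it is bounded below by a positive multiple of $d_2$. It thus violates both (a) and (c). ∎

## Appendix F: Proof of Theorem 5

We first show that $\mathcal W_1\subseteq\{V_a\ge66\}$. Suppose the initial airspeed is below $66$, and let the disturbance play $F_{\rm dist}=-\bar F$. By (10) and continuity, there is a speed $v$ strictly between the initial airspeed and $66$ such that $\dot V_a<0$ whenever $V_a$ is near $v$ and $\gamma$ is near $[-3^\circ,0]$. For small $\varepsilon$, a play within distance $\varepsilon$ of $\mathbb C_1$ cannot exceed the speed $v$. It therefore cannot be $\varepsilon$-safe.

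It follows that $d_2=u:=(V_a-79)^+$ on $\mathcal W_1$. Consider a play from $x\in\mathcal W_1$ that stays within $\varepsilon$ of $\mathcal W_1$. Along it, $|d_2-u|\le2\varepsilon$. By (11), $\dot u\le-\beta+o(1)$ a.e. where $u>0$, uniformly as $\varepsilon\to0$. Also $\dot u=0$ a.e. where $u=0$. For any continuous $\varphi\ge0$ with $\varphi(0)=0$, a change of variables gives
$$\int_0^\tau\varphi(d_2(\mathrm x(s)))\,ds\le\frac1\beta\int_0^{d_2(x)}\varphi(v)\,dv+o(1). \tag{18}$$
By Proposition 3, it suffices to consider such plays.

Write $k=k(\lambda)$ and $k'=k(\lambda')$, with costs $\ell,\ell'$ and envelopes $\mathcal E,\mathcal E'$. If $Q=0$ or $k=k'$, the envelopes coincide. Assume therefore that $Q>0$ and $k<k'$, so that $\mathcal E'\subseteq\mathcal E$. Put $\sigma=1/k-1/k'$.

With $\varphi(v)=1-e^{-k'v}\le1$, inequality (18) shows that $\mathcal W_1\cap\{d_2\le\beta Q\}\subseteq\mathcal E'$. Hence
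$$\ell\ge1-e^{-k\beta Q}\qquad\text{on }\mathcal E\setminus\mathcal E'. \tag{19}$$

The function $\varphi(v)=e^{-kv}-e^{-k'v}$ has integral $\sigma$ over $[0,\infty)$. Thus (18) also gives $\mathcal{RA}(q,\ell)\subseteq\mathcal{RA}(q+\sigma/\beta,\ell')$ for every $q\ge0$. Separately, concavity gives $\ell'\le(k'/k)\ell$, so $\mathcal{RA}(Q-kQ\sigma,\ell)\subseteq\mathcal E'$ by Proposition 1(ii).

Theorem 2 therefore applies with $\mathcal S=\mathcal E'$ and $\eta=(\sigma/\beta)\min\{1,k\beta Q\}<Q$. Using (19), we obtain
$$d_H(\mathcal E,\mathcal E')\le\frac{\bar f\sigma}{\beta}\cdot\frac{\min\{1,k\beta Q\}}{1-e^{-k\beta Q}}\le\frac{e}{e-1}\,\frac{\bar f\sigma}{\beta}.$$
The last step uses $1-e^{-w}\ge(1-e^{-1})\min\{1,w\}$ for $w\ge0$. ∎
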